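# Subtraction-Free Multisplitting Methods of Almost Linear Cost for Polynomially Conditioned M-Matrix Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Classical monotone relaxation methods use only nonnegative weights and are slow, whereas fast linear solvers rely on cancellation. We show that cancellation can be avoided. Let $B$ be a nonsingular M-matrix of order $N$ with $\nu$ nonzero entries, symmetric or not, and suppose that its condition number and $1/\varepsilon$ are bounded by a power of $N$. Then $B^{-1}$ can be applied with normwise relative error $\varepsilon$ by $\nu\exp(O((\log\log N)^2))$ additions and multiplications by nonnegative constants. A scheme of size $\nu N^{o(1)}$ can be found by a randomized set-up, which does subtract, in $\nu N^{o(1)}$ expected operations. The proof rests on a multisplitting theorem that requires no mesh, ellipticity or symmetry. For semilinear difference systems with ordered upper and lower solutions and a continuous one-sided Lipschitz nonlinearity, we obtain an explicit iteration in which every operation preserves order. It converges monotonically to the extremal solutions, tolerates totally asynchronous execution, and reproduces each implicit Picard step up to a prescribed tolerance.

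**Keywords**—M-matrix, Multisplitting, Subtraction-free computation, Semilinear elliptic boundary value problem, Monotone convergence.

## 1. INTRODUCTION

Consider the semilinear elliptic equation

$$-\nabla\cdot(a(x)\nabla u)+v(x)\cdot\nabla u=f(x,u),\qquad x\in\Omega\subset\mathbf R^d,\tag{1.1}$$

with Dirichlet, Neumann or Robin boundary conditions. A difference scheme that respects the maximum principle leads to a system

$$AU=F(U)+G,\tag{1.2}$$

where $A$ is an $N\times N$ matrix with nonpositive off-diagonal entries and $F(U)$ has continuous components $F_i(U_i)$. We use the following hypothesis.

**(H)** There are vectors $\underline U\le\overline U$ with $A\underline U\le F(\underline U)+G$ and $A\overline U\ge F(\overline U)+G$. There are constants $\gamma_i\ge0$ such that $F_i(s)+\gamma_is$ is nondecreasing on $[\underline U_i,\overline U_i]$ and $B=A+\operatorname{diag}(\gamma_i)$ is a nonsingular M-matrix.

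If $A$ has nonnegative row sums, the last requirement holds for any positive $\gamma_i$, so pure Neumann problems are included. Put

$$\mathbf K=\{U:\underline U\le U\le\overline U\},\qquad \Phi(U)=F(U)+\operatorname{diag}(\gamma_i)U+G.$$

Started from $\underline U$ or $\overline U$, the Picard iteration $BU^{m+1}=\Phi(U^m)$ converges monotonically to the minimal or maximal solution in $\mathbf K$ (see [1]). It requires a linear solve at each step. Building on the multisplittings of O'Leary and White [2] and their nonlinear versions [3,4], Wang [5] obtained the same limits by a parallel explicit AOR method with parameters $r,\omega\le1$. Apart from evaluating $\Phi$, that method only forms nonnegative combinations of stored numbers. This property gives two-sided bounds, and it is also the standard route to convergence under asynchronous execution [6,7].

The price is speed. For the Poisson equation with mesh size $h$, the method of [5] needs at least of order $h^{-2}$ sweeps (see Section 6). It is natural to ask whether this price is forced by the use of nonnegative weights. The known approaches leave the question open.

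(i) Monotone methods with Jacobi or Gauss-Seidel inner iterations [8] inherit the slowness of those iterations. Second-order acceleration introduces negative weights, and its optimal parameters lie outside the range in which asynchronous convergence is proved [9]. The multigrid method of [10] obtains monotone sequences by adapting its corrections componentwise to the current iterate.

(ii) Substitution with the triangular factors of an M-matrix is subtraction-free. It takes of order $N^2$ operations for general sparse matrices, and of order $N^{4/3}$ on three-dimensional grids with nested dissection [11].

(iii) Nearly linear time solvers are known for symmetric diagonally dominant matrices [12] and for nonsymmetric M-matrices [13,14], and entrywise accuracy is obtained for symmetric diagonally dominant M-matrices in [15]. These solvers use signed corrections. The closest result to ours is the approximate inverse chain of Peng and Spielman [16]. It has nonnegative weights, but it requires symmetry, and its size bound grows like $\varepsilon^{-2}$. High accuracy is reached there by residual correction.

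The purpose of this paper is to show that nonnegative weights suffice for almost linear cost at high accuracy. Let $B$ be any nonsingular M-matrix with $\nu$ nonzero entries, and let $\ell$ be of the order of $\log(N\kappa(B)/\varepsilon)$, where $\kappa(B)$ is the condition number defined in Section 4. For every integer $t\ge1$, we apply $B^{-1}$ with normwise relative error $\varepsilon$ by

$$\ell^{O(t)}\bigl(\nu+N^{1+2^{-t}}\bigr)\quad\text{nonnegative operations, in parallel time }\ell^{O(t)}.\tag{1.3}$$

When $\kappa(B)/\varepsilon$ is bounded by a power of $N$, a suitable $t$ gives $\nu\exp(O((\log\log N)^2))$ operations. We know of no earlier almost linear bound in this generality, even for symmetric matrices.

There are two main steps. First, after a diagonal scaling, we construct a diagonal shift and a multisplitting with blocks of order at most $\sqrt N$. The multisplitting converges quickly for the shifted matrix, and the iteration that removes the shift is slow in only $O(\sqrt N)$ directions. Second, we treat these directions by a sparse nonnegative matrix in place of a coarse residual correction.

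Several ingredients come from elsewhere. The slow directions play the role of a spectral coarse space [17]. The passage from many slow directions to small blocks follows an idea from higher-order Cheeger inequalities [18] and uses random hyperplanes [19]. The nonnegative correction is an application of Carathéodory's theorem, as in positive cubature, and we compute it by recombination [20] and random sketching [21].

The paper is organized as follows. Section 2 defines the method. Section 3 proves the multisplitting theorem. Section 4 proves (1.3) and bounds the set-up cost. Section 5 treats monotone and asynchronous convergence for (1.2) and compares the method with the Picard iteration. Section 6 gives applications.

## 2. THE SUBTRACTION-FREE MULTISPLITTING METHOD

We write $\|\cdot\|$ for the maximum norm, $\|\cdot\|_2$ for the Euclidean norm, and $\mathbf 1$ for the vector of ones. The order $\le$ is entrywise, and $\preceq$ is the positive semidefinite order. In Sections 2–4, constants in $O(\cdot)$ are absolute unless stated otherwise.

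DEFINITION 2.1. *A nonnegative scheme is a finite sequence of assignments $z=\alpha'z'+\alpha''z''$, where $\alpha',\alpha''\ge0$ are constants and $z',z''$ are inputs or earlier results. Some results are designated as outputs. The size of the scheme is the number of assignments, and its depth is the length of the longest chain of dependent assignments.*

Such a scheme computes $b\mapsto Qb$ for a fixed matrix $Q\ge0$.

Let $\mathcal M_n(\kappa)$ be the set of $n\times n$ matrices $L=(l_{x,y})$ such that

$$l_{x,y}\le0\ \ (x\ne y),\qquad L\mathbf 1\ge\mathbf 1,\qquad L^\top\mathbf 1\ge\mathbf 1,\qquad l_{x,x}\le\kappa.$$

Every nonsingular M-matrix can be diagonally scaled into such a class (see Section 4). Diagonal dominance gives

$$L^{-1}\ge0,\qquad\|L^{-1}\|\le1,\qquad\|L\|_2\le2\kappa,\qquad L+L^\top\succeq2I.\tag{2.1}$$

For a partition $\mathcal B$ of $\{1,\dots,n\}$, write $L=L_{\mathcal B}-E_{\mathcal B}$, where $L_{\mathcal B}$ is the block diagonal part of $L$. Then $E_{\mathcal B}\ge0$.

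DEFINITION 2.2. *A shifted multisplitting of $L$ consists of partitions $\mathcal B_0,\dots,\mathcal B_{J-1}$ and positive diagonal matrices $\Gamma_0\ge\Gamma_1\ge\dots\ge\Gamma_J=\Gamma$.*

Set

$$M_j=L_{\mathcal B_j}+\Gamma_{j+1},\qquad E_j=E_{\mathcal B_j},\qquad D_j=\Gamma_j-\Gamma_{j+1},$$

and let $L+\Gamma_0=M_*-E_*$ be the point Jacobi splitting. One *sweep* for the system $(L+\Gamma)u=b$ is

$$\begin{aligned}b_J&=b,\\ b_j&=b_{j+1}+D_jM_j^{-1}(b_{j+1}+E_ju),\qquad j=J-1,\dots,0,\\ u^{\rm new}&=M_*^{-1}(b_0+E_*u).\end{aligned}\tag{2.2}$$

For each $j$ we have $u^{\rm new}=H_jb_j+T_ju$, with nonnegative matrices $H_0=M_*^{-1}$, $T_0=M_*^{-1}E_*$ and

$$H_{j+1}=H_j(I+D_jM_j^{-1}),\qquad T_{j+1}=T_j+H_jD_jM_j^{-1}E_j.\tag{2.3}$$

Since $L+\Gamma_{j+1}=M_j-E_j$, induction gives

$$H_j(L+\Gamma_j)+T_j=I.\tag{2.4}$$

Thus the sweep is consistent. We write $H=H_J$ and $T=T_J$.

In Section 4, these sweeps are used recursively to build a nonnegative scheme that approximates $B^{-1}$. The scheme enters the nonlinear iteration as follows. Let $B=D_B-E_B$ be the point Jacobi splitting, and put

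$$\mathcal J(U)=D_B^{-1}(E_BU+\Phi(U)),\qquad \mathcal P(U)=B^{-1}\Phi(U),\qquad b_*=\max\{\|\Phi(\underline U)\|,\|\Phi(\overline U)\|\}.$$

The map $\mathcal J$ is the method of [5] with $r=0$ and $\omega=1$, and $\mathcal P$ is the Picard map.

METHOD. Choose a tolerance $\delta>0$ and a nonnegative scheme whose matrix $Q$ satisfies

$$b_*\|Q-B^{-1}\|\le\delta.\tag{2.5}$$

Given $U^0\in\mathbf K$, compute $U^{m+1}=\mathcal T(U^m)$ for $m=0,1,2,\dots$, where, componentwise,

$$\mathcal T(U)=\min\Bigl\{Q\Phi(U)+\delta\mathbf 1,\ \max\bigl\{Q\Phi(U)-\delta\mathbf 1,\ \mathcal J(U)\bigr\}\Bigr\}.\tag{2.6}$$

The operations in (2.6) are evaluations of $\Phi_i$, nonnegative combinations, additions of constants, maxima and minima. Each is nondecreasing in its arguments.

## 3. THE CONVERGENCE OF THE SHIFTED MULTISPLITTING

The shift is removed by the iteration $u\mapsto(L+\Gamma)^{-1}(\Gamma u+b)$, whose matrix is similar to

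$$P_\Gamma=\Gamma^{1/2}(L+\Gamma)^{-1}\Gamma^{1/2}.$$

A large shift helps the sweep (2.2), and a small shift helps this outer iteration. The next theorem reconciles the two requirements, except in a few directions.

THEOREM 3.1. *There is an absolute constant $\ell_0$ with the following property. Let $L\in\mathcal M_n(\kappa)$ and $\beta\ge1$, and let $\ell\ge\max\{\ell_0,\log(n\kappa)\}$ be an integer. Then $L$ has a shifted multisplitting with $J=200\ell^2$ such that*

(i) *every block has at most $\max\{1,n/\beta\}$ elements, and $3\kappa2^{-J}I\le\Gamma\le\Gamma_0=3\kappa I$;*

(ii) *$\|T\|\le1/2$;*

(iii) *$\|P_\Gamma\|_2<1$, and fewer than $32\beta$ singular values of $P_\Gamma$ exceed $1-\ell^{-12}$.*

For the proof, fix

$$\eta=\frac1{8J},\qquad\tau=\Bigl(\frac{\eta}{800\ell}\Bigr)^3.$$

For any positive diagonal matrix $\Gamma$, define

$$\mathcal E_\Gamma=(L+\Gamma)^\top\Gamma^{-1}(L+\Gamma)-\Gamma=L+L^\top+L^\top\Gamma^{-1}L,\qquad K_\Gamma=\Gamma^{1/2}\mathcal E_\Gamma^{-1}\Gamma^{1/2}.$$

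Then $\mathcal E_\Gamma\succeq2I$, and $\mathcal E_\Gamma$ increases in the order $\preceq$ when $\Gamma$ decreases. Moreover,

$$P_\Gamma P_\Gamma^\top=\Gamma^{1/2}(\mathcal E_\Gamma+\Gamma)^{-1}\Gamma^{1/2}=K_\Gamma(I+K_\Gamma)^{-1}.\tag{3.1}$$

Hence the slow directions correspond to large eigenvalues of $K_\Gamma$. The following lemma converts many such directions into a useful partition.

LEMMA 3.1. *Let $L,\beta,\ell$ be as in Theorem 3.1 and let $\Gamma$ be a positive diagonal matrix. Let $\Psi$ be symmetric positive definite with $\|\Psi\|_2\le1$. Put $w_x=(\Psi^2)_{x,x}$ and $w=\sum_xw_x$, and assume that*

$$w\ge16\beta,\qquad\operatorname{tr}(\Psi K_\Gamma^{-1}\Psi)\le\tau w.\tag{3.2}$$

*Draw $10\ell$ independent standard Gaussian vectors $\xi_i$. Group the indices $x$ according to the signs of the numbers $(\Psi\xi_i)_x$, and split every group with more than $n/\beta$ elements into singletons. For the resulting partition $\mathcal B$, let*

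$$\rho=(L_{\mathcal B}+\Gamma/2)^{-1}E_{\mathcal B}\mathbf 1.$$

*Then, with probability at least $1/2$,*

$$\sum_{x:\ \rho_x\le\eta}w_x\ge\frac w2.\tag{3.3}$$

PROOF. Put $\Gamma'=\Gamma/2$ and $d_x=l_{x,x}+\Gamma'_x$. Consider the random walk which, from $x$, moves to $y\ne x$ with probability $-l_{x,y}/d_x$, *stops* with probability $\Gamma'_x/d_x$, and *dies* with the remaining probability. It terminates almost surely. By conditioning on the first step, $\rho_x$ is the probability that the walk started at $x$ leaves its block before it terminates.

Given $f\in\mathbf R^n$, let $g=\Gamma'^{-1}(L+\Gamma')f$. Consider the process that equals $f(y)$ while the walk is at $y$, equals $g(y)$ after it stops at $y$, and equals zero after it dies. The definition of $g$ says that this process is a bounded martingale. Let $v_x$ be the variance of its final value when the walk starts at $x$.

The second moments of the final values form the vector $(L+\Gamma')^{-1}\Gamma'g^2$, where $g^2$ is taken componentwise. Since $\mathbf 1^\top\Gamma'\le\mathbf 1^\top(L+\Gamma')$, we obtain

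$$\sum_x\Gamma'_xv_x\le g^\top\Gamma'g-f^\top\Gamma'f=f^\top\mathcal E_{\Gamma'}f\le2f^\top\mathcal E_\Gamma f.\tag{3.4}$$

Now take $f=\Gamma^{-1/2}\Psi\xi_i$. By (3.2) and (3.4),

$$\sum_x\Gamma_x\,\mathbb E v_x\le4\tau w.$$

The number $f(x)$ is a centered Gaussian variable with variance $w_x/\Gamma_x$. Put $s=\tau^{1/3}$ and $s_x=s(w_x/\Gamma_x)^{1/2}$. If the walk from $x$ visits a point where $f$ has a different sign, then either $|f(x)|\le s_x$, or the martingale moves by at least $s_x$ from its initial value. The first event has probability at most $s$. By the maximal inequality for martingales, the second has probability at most $\mathbb Ev_x/s_x^2$.

Let $\rho'$ be the vector of exit probabilities before the large groups are split. Multiplying the preceding bounds by $w_x$ and summing over $x$ and $i$ gives

$$\mathbb E\sum_xw_x\rho'_x\le10\ell\Bigl(s+\frac{4\tau}{s^2}\Bigr)w=\frac{\eta w}{16}.$$

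By Markov's inequality, with probability at least $3/4$ the indices with $\rho'_x>\eta$ have total weight at most $w/4$.

Let $\psi_x$ be the rows of $\Psi$. Two rows at an angle of at least $\pi/3$ receive the same signs with probability at most $(2/3)^{10\ell}$. Since $n^2(2/3)^{10\ell}\le1/4$, with probability at least $3/4$ no group contains such a pair. In that case, let $e$ be the unit vector along one row of a group. The weight of that group is at most

$$4\sum_x(\psi_x\cdot e)^2=4\|\Psi e\|_2^2\le4.$$

Fewer than $\beta$ groups have more than $n/\beta$ elements, so their total weight is at most $4\beta\le w/4$. On all other groups $\rho=\rho'$. This proves (3.3). $\square$

PROOF OF THEOREM 3.1. Start with $\Gamma_0=3\kappa I$. Given $\Gamma_j$, put

$$S_j=\tau K_{\Gamma_j},\qquad\theta_j=2j+1.$$

Choose a function $\psi:(0,\infty)\to(0,1]$, depending on $j$, such that

$$\psi(s)\le4^{-J}\quad(s\le\theta_j+1),\qquad\psi(s)\ge\tfrac34\quad(s\ge\theta_j+2).\tag{3.5}$$

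Carry out the construction of Lemma 3.1 with $\Gamma_j$ and $\Psi=\psi(S_j)$, whether or not (3.2) holds. This gives a partition $\mathcal B_j$ and a vector $\rho$. Choose any set $X_j$ with

$$\{x:\rho_x\le\eta\}\subset X_j\subset\{x:\rho_x\le2\eta\},\tag{3.6}$$

and obtain $\Gamma_{j+1}$ by halving the entries of $\Gamma_j$ on $X_j$. After $J$ rounds, (i) holds.

We next prove (ii). The choice of $\Gamma_0$ gives $\|T_0\|\le1/4$. Since $\Gamma_{j+1}\ge\Gamma_j/2$, we have $M_j^{-1}E_j\mathbf 1\le\rho$. The matrix $D_j$ vanishes outside $X_j$. Thus (2.3), (2.4) and (3.6) give

$$(T_{j+1}-T_j)\mathbf 1\le2\eta H_jD_j\mathbf 1\le2\eta H_j(L+\Gamma_j)\mathbf 1\le2\eta\mathbf 1.$$

Therefore $\|T\|\le1/4+2\eta J=1/2$.

It remains to show that (iii) holds with positive probability. Let $s_i(S_j)$ be the eigenvalues of $S_j$ in decreasing order, and define

$$r_j=\#\{i:s_i(S_j)>\theta_j+2\},\qquad\phi_j=\sum_i\log\bigl(1+(s_i(S_j)-\theta_j)^+\bigr).$$

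Put $V=(\Gamma_{j+1}\Gamma_j^{-1})^{1/2}$. The monotonicity of $\mathcal E_\Gamma$ gives

$$S_{j+1}\preceq VS_jV,\qquad\|V\|_2\le1.\tag{3.7}$$

Hence each $s_i(S_j)$ is nonincreasing in $j$, and so are $r_j$ and $\phi_j$. All these eigenvalues are at most $3\kappa\tau/2\le\kappa$, so each term of $\phi_j$ is at most $\ell$. Since $\theta_{j+1}=\theta_j+2$, it follows that

$$\phi_0\le n\ell\le e^{2\ell},\qquad r_j\le\phi_j,\qquad\phi_{j+1}\le\ell r_j.\tag{3.8}$$

Suppose that $r_j\ge32\beta$. We verify (3.2). By (3.5), $w\ge r_j/2\ge16\beta$. The eigenvalues of $S_j$ above $\theta_j+1\ge2$ contribute at most $\tau w/2$ to the trace in (3.2). To bound the remaining contribution, put $\hat L=\Gamma_j^{-1/2}L\Gamma_j^{-1/2}$. Then $\|\hat L\|_2\le2^J$, and

$$\|K_{\Gamma_j}^{-1}\|_2=\|\hat L+\hat L^\top+\hat L^\top\hat L\|_2\le3\cdot4^J.\tag{3.9}$$

The remaining contribution is therefore at most $3n4^{-J}$. This is less than $\tau/2$ if $\ell_0$ is large. Thus (3.2) holds, and (3.3) has conditional probability at least $1/2$.

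Assume that (3.3) holds as well. Let $\Pi$ be the spectral projector of $S_j$ for the eigenvalues above $\theta_j+1$, and put $\Delta=(S_j-\theta_jI)\Pi$. Then $S_j\preceq(\theta_j+1)I+\Delta$, so (3.7) gives

$$S_{j+1}\preceq\theta_{j+1}I+V\Delta V.$$

By Weyl's monotonicity theorem and the concavity of $\log\det$,

$$\begin{aligned}\phi_{j+1}&\le\log\det(I+\Delta^{1/2}V^2\Delta^{1/2})\\&\le\log\det(I+\Delta)-\operatorname{tr}\bigl[(I-V^2)\Delta(I+\Delta)^{-1}\bigr].\end{aligned}$$

Here $\log\det(I+\Delta)\le\phi_j$. The diagonal matrix $I-V^2$ equals $1/2$ on $X_j$ and zero elsewhere. Also,

$$\Delta(I+\Delta)^{-1}\succeq\tfrac12\Pi\succeq\tfrac12(\Psi^2-16^{-J}I).$$

Using (3.3), $n16^{-J}\le1$ and $w\ge16$, we find

$$\phi_{j+1}\le\phi_j-\frac14\Bigl(\frac w2-1\Bigr)\le\phi_j-\frac w{10}\le\phi_j-\frac{r_j}{20}.$$

Together with (3.8), this yields

$$\Bigl(1+\frac1{20\ell}\Bigr)\phi_{j+1}\le\phi_j.\tag{3.10}$$

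Call round $j$ *good* if $r_j<32\beta$ or (3.3) holds. Given the past, each round is good with probability at least $1/2$. By Hoeffding's inequality, at least $J/4=50\ell^2$ rounds are good, except with probability $e^{-J/8}$.

On this event, $r_J<32\beta$. Indeed, otherwise every $r_j$ is at least $32\beta$, and (3.8) and (3.10) give the contradiction

$$r_J\le\phi_J\le e^{2\ell}\Bigl(1+\frac1{20\ell}\Bigr)^{-50\ell^2}<1.$$

By (3.1), all singular values of $P_\Gamma$ are less than one, and all but $r_J$ of them are at most $(1+\tau/(2J+3))^{-1/2}$. Since $\tau/(2J+3)$ is bounded below by a constant multiple of $\ell^{-11}$, (iii) follows for large $\ell_0$. $\square$

REMARK 3.1. The construction always gives (i) and (ii), and it gives (iii) with probability at least $1-e^{-25\ell^2}$. In [5], a diagonal shift serves to make the nonlinearity monotone. Here an additional shift, chosen separately at each index, serves to localize the linear problem.

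## 4. THE COST OF THE METHOD

For a nonsingular M-matrix $B=(b_{i,j})$, define

$$\kappa(B)=\|B^{-1}\|\max_ib_{i,i}.$$

This number lies between $1$ and $\|B\|\,\|B^{-1}\|$.

THEOREM 4.1. *There is an absolute constant $c$ with the following property. Let $B$ be a nonsingular M-matrix of order $N$ with $\nu$ nonzero entries. Let $0<\varepsilon<1$ and $\ell\ge2+\log(N\kappa(B)/\varepsilon)$. For every integer $t\ge1$, there is a nonnegative scheme of size at most $\ell^{ct}(\nu+N^{1+2^{-t}})$ and depth at most $\ell^{ct}$ whose matrix satisfies*

$$\|Q-B^{-1}\|\le\varepsilon\|B^{-1}\|.\tag{4.1}$$

*In particular, if $\kappa(B)/\varepsilon\le N^a$ for a fixed $a$, one can achieve size $\nu\exp(O((\log\log N)^2))$ and depth $\exp(O((\log\log N)^2))$ as $N\to\infty$.*

PROOF. The last assertion follows by taking $t=\lceil\log_2\log_2N\rceil$. For the first, we may assume that $t\le1+\log_2N$ and $\max_ib_{i,i}=1$. Then $B^{-1}\ge I$.

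*Step 1. Scaling.* Choose vectors $p',p''$ with

$$\mathbf 1\le Bp'\le3\cdot\mathbf 1,\qquad\mathbf 1\le B^\top p''\le3\cdot\mathbf 1.\tag{4.2}$$

Their entries lie in $[1,3\kappa(B)]$ and $[1,3N\kappa(B)]$, respectively. Hence

$$L_0=\operatorname{diag}(p'')B\operatorname{diag}(p')\in\mathcal M_N(\kappa_0),\qquad\kappa_0=9N\kappa(B)^2.$$

Since $B^{-1}=\operatorname{diag}(p')L_0^{-1}\operatorname{diag}(p'')$, it suffices to approximate $L_0^{-1}$ with error $\varepsilon/\kappa_0$.

After increasing $\ell$ by a bounded factor, we may assume that it is an integer, exceeds a sufficiently large absolute constant, and satisfies $\ell\ge\log(4^tN\kappa_0/\varepsilon)$. Put

$$\varepsilon_i=e^{-(i+1)\ell^4}\quad(0\le i\le t),\qquad\zeta=e^{-\ell^7},\qquad k=\ell^{19}.$$

Then $\varepsilon_0\le\varepsilon/\kappa_0$ and $\zeta\le\varepsilon_t$.

A *problem of level $i$* is to approximate $L^{-1}$ with error $\varepsilon_i$ by a nonnegative scheme, where $L\in\mathcal M_n(\kappa)$, $n\le N$ and $\kappa=4^i\kappa_0$. For $i<t$, we reduce it to problems of level $i+1$. Apply Theorem 3.1 with a parameter $1\le\beta\le N$. The blocks of the matrices $M_j$ belong to the classes $\mathcal M_{n'}(4\kappa)$. Suppose that schemes for their inverses are available with error $\varepsilon_{i+1}$.

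*Step 2. The shifted inverse.* Insert these schemes into (2.2). This gives a nonnegative scheme for a map $(b,u)\mapsto\tilde Hb+\tilde Tu$. Each of the $J$ maps $(b_{j+1},u)\mapsto(b_j,u)$, exact or approximate, has norm at most $7\kappa^2$, and the two versions differ by at most $3\kappa^2\varepsilon_{i+1}$. Telescoping the product gives

$$\delta_1:=\|\tilde H-H\|+\|\tilde T-T\|\le e^{O(\ell^3)}\varepsilon_{i+1}\le\tfrac14.$$

Starting from zero, $s$ sweeps compute a matrix $C_s$, with $C_{s+1}=\tilde TC_s+\tilde H$. By (2.4), Theorem 3.1(ii) and $\|(L+\Gamma)^{-1}\|\le1$,

$$\|C_{s+1}-(L+\Gamma)^{-1}\|\le\tfrac34\|C_s-(L+\Gamma)^{-1}\|+\delta_1.$$

Take $s=4\ell^7$, and put $P=P_\Gamma$ and $\tilde P=\Gamma^{1/2}C_s\Gamma^{1/2}$. Then

$$\delta_2:=\|\tilde P-P\|_2\le3\kappa\sqrt n\,(\zeta+4\delta_1)\le e^{O(\ell^3)}\varepsilon_{i+1}.\tag{4.3}$$

*Step 3. The slow directions.* Let $R=\Gamma^{1/2}L^{-1}\Gamma^{1/2}$. Its entries lie in $[0,3\kappa]$. The resolvent identity gives $R=P+PR$, so $R=\sum_{j\ge1}P^j$. With $Z=P^k$, we have

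$$R=\sum_{j=1}^{2k}P^j+ZRZ.\tag{4.4}$$

By Theorem 3.1(iii), $P$ differs by a matrix of rank less than $32\beta$ from a matrix $P_0$ with $\|P_0\|_2\le1-\ell^{-12}$. Put $Y=P^k-P_0^k$. Telescoping this difference gives

$$\operatorname{rank}Y\le p:=k\lceil32\beta\rceil,\qquad\|Z-Y\|_2\le\zeta.$$

Since $\|Z\|_2\le1$ and $\|Y\|_2\le2$, every matrix $X$ satisfies

$$\|ZXZ-YXY\|_2\le3\zeta\|X\|_2.\tag{4.5}$$

Let $e_x$ denote the coordinate vectors. The pairs $(Ye_xe_y^\top Y,1)$ lie in a space of dimension at most $p^2+1$. The pair $(YRY,\sum_{x,y}R_{x,y})$ is a nonnegative combination of them. By Carathéodory's theorem for cones, there is a matrix $W\ge0$ with at most $p^2+1$ nonzero entries that has the same entry sum as $R$ and satisfies $YWY=YRY$. By (4.5),

$$\|W\|_2\le4\kappa n^2,\qquad\|Z(R-W)Z\|_2\le e^{O(\ell^2)}\zeta.\tag{4.6}$$

These bounds leave some room, which is used in Theorem 4.2.

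Define

$$\tilde R=\sum_{j=1}^{2k}\tilde P^j+\tilde P^kW\tilde P^k.$$

Because $\|P\|_2\le1$, replacing $P$ by $\tilde P$ in this expression changes it by at most

$$(2k+\|W\|_2)\bigl((1+\delta_2)^{2k}-1\bigr).$$

From (4.3), (4.4), (4.6) and $\|\Gamma^{-1}\|_2\le2^J$, we conclude that

$$\|\Gamma^{-1/2}\tilde R\,\Gamma^{-1/2}-L^{-1}\|\le e^{O(\ell^3)}\varepsilon_{i+1}\le\varepsilon_i.$$

All factors are nonnegative, so this solves the problem of level $i$.

*Step 4. Counting.* Applying $\tilde R$ takes at most $4k$ applications of $\tilde P$. It therefore takes at most $4ksJ=\ell^{O(1)}$ approximate applications of block diagonal inverses $M_j^{-1}$. If $L$ has $\nu_L$ nonzero entries, the other assignments number at most $\ell^{O(1)}(\nu_L+\beta^2)$ and contribute depth $\ell^{O(1)}$.

The blocks of one $M_j$ are treated in parallel. Together they have order $n$ and at most $\nu_L$ nonzero entries. Consequently the problems of level $i$, counted once for each use, have total order at most $\ell^{O(i)}N$ and at most $\ell^{O(i)}\nu$ nonzero entries.

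Choose $\beta=\sqrt n$ in every problem of order $n$. Then $\beta^2\le\nu_L$, so the levels below $t$ cost $\ell^{O(t)}\nu$. At level $t$, every problem has order at most $N^{2^{-t}}$. Multiplication by the exact nonnegative inverses at that level costs $\ell^{O(t)}N^{1+2^{-t}}$ in total. The depth is multiplied by $\ell^{O(1)}$ at each level. $\square$

We next bound the cost of finding a scheme. We count real arithmetic operations, comparisons, square roots and random samples, including Gaussian samples, at unit cost.

We use the following result of [13,14]. Given a nonsingular M-matrix of order $n$ with $\nu'$ nonzero entries and an upper bound $\kappa'$ for its condition number, a randomized algorithm solves a linear system with relative residual $\delta'$, with high probability, in $\nu'\log^{O(1)}(n\kappa'/\delta')$ operations. By checking the residual and repeating if necessary, we may regard the accuracy as certain and the cost as an expectation.

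THEOREM 4.2. *There is an absolute constant $c$ such that, given $B,\varepsilon,\ell,t$ as in Theorem 4.1, a randomized algorithm produces a nonnegative scheme in at most $\nu\ell^{ct}N^{c/t}$ expected operations. The scheme has size at most $\nu\ell^{ct}N^{c/t}$ and depth at most $\ell^{ct}$, and it satisfies (4.1) with probability at least $1-e^{-\ell}$. If $\ell=O(\log N)$, the choice $t=\lceil\sqrt{\log N}\rceil$ gives size and expected set-up cost $\nu N^{o(1)}$.*

PROOF. Follow the proof of Theorem 4.1 with $\beta=N^{1/t}$ at every level. The blocks at level $t$ are then singletons, and Step 4 gives the size and depth bounds. The vectors in (4.2) require two approximate solves.

It suffices to show that one reduction can be constructed in $\nu_L(\ell\beta)^{O(1)}$ expected operations, with failure probability $O(e^{-\ell^2})$. Indeed, there are at most $tNJ^t=e^{O(\ell\log\ell)}$ distinct reductions, so a union bound then applies. All solves below have accuracy $\exp(-\ell^{O(1)})$ and cost $\nu_L\ell^{O(1)}$ each.

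*The multisplitting.* By (3.1), an eigenvalue $s$ of $S_j$ corresponds to the eigenvalue $z=s/(\tau+s)$ of $P_{\Gamma_j}P_{\Gamma_j}^\top$. Let $z_1<z_2$ correspond to the two thresholds in (3.5). Then $z_2-z_1\ge\tau/(2J+2)^2$. By Hoeffding's inequality, the polynomial

$$\varphi(z)=\sum_{i\ge q(z_1+z_2)/2}\binom qi z^i(1-z)^{q-i}$$

gives a function $\psi$ satisfying (3.5) for a degree $q=\ell^{O(1)}$. Hence $\Psi\xi_i$ can be computed to accuracy $\exp(-\ell^{O(1)})$ by $\ell^{O(1)}$ solves with $L+\Gamma_j$ and its transpose.

Since $\varphi(z)\ge z^q$, (3.9) shows that every entry of $\Psi\xi_i$ has variance at least $\exp(-\ell^{O(1)})$. A sufficiently high accuracy of the stated form therefore gives all signs correctly, except with probability $e^{-\ell^2}$. One more solve gives $\rho$ to within $\eta/2$, and thresholding at $3\eta/2$ gives (3.6). Remark 3.1 bounds the probability that (iii) fails.

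*The matrix $W$.* Draw independent $n\times p$ standard Gaussian matrices $\Omega_1,\Omega_2$, and put

$$\mu(X)=\Omega_1^\top ZXZ\Omega_2.$$

For a rectangle $\omega$, that is, a product of two index sets, let $R_\omega$ be $R$ with the entries outside $\omega$ set to zero. The matrix $\mu(R_\omega)$ can be computed to accuracy $\zeta^2$ by $O(kp)$ solves and $O(np^2)$ further operations.

We maintain a nonnegative combination $\sum c_\omega R_\omega$, starting with $R$ itself. At each stage, split every rectangle into at most four by halving its two index sets, and compute the corresponding matrices $\mu(R_\omega)$. Then eliminate linear dependencies among the computed vectors $(\mu(R_\omega),|\omega|)$, as in the proof of Carathéodory's theorem. This takes $p^{O(1)}$ operations and leaves at most $p^2+1$ rectangles with nonnegative coefficients.

The sum $\sum c_\omega|\omega|=n^2$ is preserved exactly. Thus each stage changes the true value of $\sum c_\omega\mu(R_\omega)$ by at most $2n^2\zeta^2$. After $\lceil\log_2n\rceil$ stages all rectangles are single entries. Replace these entries of $R$ by sufficiently accurate nonnegative approximations. We obtain $W\ge0$ with at most $p^2+1$ nonzero entries and

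$$\|W\|_2\le4\kappa n^2,\qquad\|\mu(R-W)\|_2\le\zeta.$$

A $p\times p_1$ Gaussian matrix with $p_1\le p$ has least singular value below $\alpha$ with probability at most $p^{3/2}\alpha$. To see this, note that some column must then lie within $\sqrt p\,\alpha$ of the span of the others. Hence, except with probability $O(e^{-\ell^2})$, the maps $\Omega_1^\top$ and $\Omega_2^\top$ have norm at most $e^{2\ell^2}$ and are bounded below by $e^{-2\ell^2}$ on the ranges of $Y$ and $Y^\top$, respectively. For $X=R-W$, (4.5) now gives

$$\|YXY\|_2\le e^{4\ell^2}\|\Omega_1^\top YXY\Omega_2\|_2\le e^{4\ell^2}\bigl(\zeta+3e^{4\ell^2}\zeta\|X\|_2\bigr).$$

A second use of (4.5) proves (4.6). Since $p=\ell^{O(1)}\beta$, the cost is as required. $\square$

REMARK 4.1. The set-up uses subtraction, but it does not depend on the right-hand side. Suppose that the resulting scheme has depth $D$ and is applied to $b\ge0$ with unit roundoff $u$, without underflow or overflow. Then every component of $Qb$ is computed with relative error at most $(1+u)^{2D}-1$. The approximation (4.1) itself is normwise and does not give relative accuracy in arbitrarily small entries of $B^{-1}$.

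## 5. MONOTONE CONVERGENCE AND A COMPARISON

We return to method (2.6). Although $Q$ is only an approximate inverse, the limits of the method are exact solutions.

THEOREM 5.1. *Let (H) and (2.5) hold. Then $\mathcal T$ is an order-preserving map of $\mathbf K$ into itself, and its fixed points are exactly the solutions of (1.2) in $\mathbf K$. The sequences $\{\underline U^m\}$ and $\{\overline U^m\}$ started from $\underline U$ and $\overline U$ converge to the minimal and maximal solutions $\underline U^*$ and $\overline U^*$ in $\mathbf K$, and*

$$\underline U^m\le\underline U^{m+1}\le\underline U^*\le\overline U^*\le\overline U^{m+1}\le\overline U^m.\tag{5.1}$$

*Moreover,*

$$\|\mathcal T(U)-\mathcal P(U)\|\le2\delta,\qquad U\in\mathbf K.\tag{5.2}$$

PROOF. The maps $\mathcal J$, $\mathcal P$ and $\mathcal T$ are continuous and preserve order. By (H), the first two map $\mathbf K$ into itself.

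For $U\in\mathbf K$ we have $\|\Phi(U)\|\le b_*$. By (2.5), the interval with center $(Q\Phi(U))_i$ and radius $\delta$ contains $\mathcal P(U)_i$. The number $\mathcal T(U)_i$ is the point of this interval nearest to $\mathcal J(U)_i$. This proves (5.2) and shows that $\mathcal T(U)_i$ lies between $\mathcal J(U)_i$ and $\mathcal P(U)_i$. Hence $\mathcal T$ maps $\mathbf K$ into itself and fixes every solution.

Conversely, let $\mathcal T(U)=U$ and put $z=\mathcal P(U)-U$. Since $\mathcal J(U)-U=D_B^{-1}Bz$, the preceding observation gives $z_i(Bz)_i\le0$ for every $i$. A nonsingular M-matrix reverses the sign of no nonzero vector (see [22, Chapter 6]). Thus $z=0$, and $U$ solves (1.2).

Finally, $\mathcal T(\underline U)\ge\underline U$ and $\mathcal T(\overline U)\le\overline U$. By induction, the two sequences are monotone and enclose every solution in $\mathbf K$. Their limits are fixed points by continuity. $\square$

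Estimate (5.2) transfers the convergence rate of the Picard iteration to the explicit method, down to the chosen tolerance.

THEOREM 5.2. *Let (H) and (2.5) hold. Assume that there are constants $\sigma_i\ge-\gamma_i$ such that*

$$F_i(s)-F_i(s')\le\sigma_i(s-s'),\qquad\underline U_i\le s'\le s\le\overline U_i,$$

*and that $A-\operatorname{diag}(\sigma_i)$ is a nonsingular M-matrix. Put*

$$\Lambda=\operatorname{diag}(\gamma_i+\sigma_i),\qquad\chi=1+\|(A-\operatorname{diag}(\sigma_i))^{-1}\Lambda\|.$$

*Then (1.2) has a unique solution $U^*$ in $\mathbf K$, and for every $U^0\in\mathbf K$,*

$$\|U^m-U^*\|\le\chi\Bigl[(1-\chi^{-1})^m\|\overline U-\underline U\|+2\delta\Bigr].\tag{5.3}$$

*Suppose also that $\kappa(B)$, $b_*\|B^{-1}\|$, $\|\overline U-\underline U\|$, $\chi$ and $1/\varepsilon$ are bounded by a fixed power of $N$. Then $\delta$ and $Q$ can be chosen so that $O(\chi\log N)$ iterations give an enclosure of width at most $\varepsilon$. Each iteration uses one evaluation of $\Phi$ and $\nu\exp(O((\log\log N)^2))$ further operations.*

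PROOF. Let $w=\mathbf 1+(B-\Lambda)^{-1}\Lambda\mathbf 1$. Then $\mathbf 1\le w\le\chi\mathbf 1$ and

$$B^{-1}\Lambda w=w-\mathbf 1\le(1-\chi^{-1})w.$$

For $U,V\in\mathbf K$ we have $|\mathcal P(U)-\mathcal P(V)|\le B^{-1}\Lambda|U-V|$. Thus $\mathcal P$ is a contraction in the maximum norm weighted by $w$, which proves uniqueness. By (5.2),

$$|U^{m+1}-U^*|\le B^{-1}\Lambda|U^m-U^*|+2\delta\mathbf 1.$$

Induction gives

$$|U^m-U^*|\le\bigl[(1-\chi^{-1})^m\|\overline U-\underline U\|+2\delta\bigr]w,$$

and (5.3) follows. For the last assertion, take $\delta=\varepsilon/(8\chi)$ and apply Theorem 4.1. $\square$

The M-matrix assumption in Theorem 5.2 follows from the uniqueness condition in [5, Theorem 3.2].

The next result uses the monotonicity of each individual operation. Store every intermediate quantity of (2.6) as a separate variable, and write the outputs back into $U$. In an asynchronous execution, the variables are recomputed in any order from possibly outdated arguments.

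We assume that there are times $0=t_0<t_1<\cdots$ such that every variable is recomputed in each interval $(t_k,t_{k+1}]$, and computations after $t_{k+1}$ read only values held at time $t_k$ or later. Such times exist for every totally asynchronous schedule in the sense of [7]. No bound on the delays is needed.

THEOREM 5.3. *Let (H) and (2.5) hold, and let $D$ be the depth of one evaluation of $\mathcal T$. Start from $U^0\in\mathbf K$, with the intermediate quantities computed from $U^0$. Then every such asynchronous execution satisfies $\underline U^m\le U\le\overline U^m$ from time $t_{2Dm}$ on. It converges to $\underline U^*$ if $U^0=\underline U$, and to $\overline U^*$ if $U^0=\overline U$.*

PROOF. We use the nested box argument of [7]. For $V\in\mathbf K$, let $X(V)$ consist of $V$ and the intermediate quantities computed from it. Every operation is nondecreasing, so all updates preserve the order interval $[X(\underline U),X(\overline U)]$.

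Suppose that $\underline U^m\le U\le\overline U^m$ from time $t_k$ on. By induction on $i$, from time $t_{k+2i}$ on each quantity of depth $i$ lies between its values computed from $\underline U^m$ and $\overline U^m$. Taking $i=D$ and using induction on $m$ proves the bounds.

The intervals $[X(\underline U),X(\underline U^*)]$ and $[X(\overline U^*),X(\overline U)]$ are also preserved. The two convergence statements now follow from Theorem 5.1. $\square$

REMARK 5.1. The matrix of an accurate linear solver with signed operations can be made nonnegative by adding a small constant to every entry. That would suffice for the proof of Theorem 5.1. The proofs of Theorem 5.3 and Remark 4.1 require a nonnegative scheme.

## 6. APPLICATIONS

We first compare the costs for the Dirichlet problem $-\Delta u=1$ on the unit cube in $\mathbf R^d$. Use the standard scheme $AU=h^2\mathbf 1$ in lexicographic order. For $0\le r\le1$ and $0<\omega\le1$, a sweep of [5] has the form

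$$U\mapsto U+M(h^2\mathbf 1-AU),\qquad M=\omega\sum_kE_k(\mathcal D-r\mathcal L_k)^{-1},$$

in the notation of that paper. Under its sign conditions, $\|\mathcal L_k\|\le d$, so $\|M\|\le1/d$. Also $I-MA\ge0$ and $\|I-MA\|\le1$. Starting from zero, each sweep therefore changes $U$ by at most $h^2/d$. Since the solution has order one, at least of order $N^{1+2/d}$ operations are needed to halve the error. For any fixed $a$, method (2.6) reaches accuracy $h^a$ with $N\exp(O((\log\log N)^2))$ operations after set-up. With the scheme of Theorem 4.2, the expected cost is $N^{1+o(1)}$ including set-up.

Next consider the logistic problem of [5],

$$-\Delta u=\pi^2u(1-u)+q(x)\quad\text{in }(0,1)^2,\qquad u=0\quad\text{on the boundary},$$

where $0\le q\le2+\pi^2/16$. The nonlinearity is not monotone. For the five-point scheme we may take

$$\underline U=0,\qquad\overline U=\tfrac54\mathbf 1,\qquad\gamma_i=\tfrac32\pi^2h^2,\qquad\sigma_i=\pi^2h^2.$$

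Let $z$ be the mesh function $\cos(\frac{5\pi}6(x_1-\frac12))\cos(\frac{5\pi}6(x_2-\frac12))$, which is positive on the closed square. For $h\le1/4$,

$$Az\ge8\sin^2(5\pi h/12)\,z\ge\tfrac54\pi^2h^2z.$$

Hence $A-\pi^2h^2I$ is a nonsingular M-matrix, and

$$\chi\le1+\frac{10}{\cos^2(5\pi/12)}<151.$$

By Theorem 5.2, $O(\log(1/\varepsilon))$ iterations give an enclosure of width $\varepsilon$, uniformly in $h$.

Finally, consider any discretization of (1.1), scaled by $h^2$, whose matrix has nonpositive off-diagonal entries and nonnegative row sums. This includes upwind schemes with recirculating convection, degenerate or strongly varying scalar diffusion, irregular domains and pure Neumann conditions. Suppose that ordered upper and lower solutions are given and that $-c_1\le f_u\le-c_0<0$ between them. Take $\gamma_i=c_1h^2$ and $\sigma_i=-c_0h^2$. Then

$$\|(A+c_0h^2I)^{-1}\|\le\frac1{c_0h^2},\qquad\chi\le\frac{c_1}{c_0}.$$

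For fixed $c_0$ and $c_1$, and under the polynomial bounds of Theorem 5.2, the total cost is almost linear in $\nu$ for this whole class.

These results are asymptotic. The powers of $\ell$ in the construction are large, we have not optimized them, and we report no numerical experiments. The rate (5.3) applies only down to the tolerance $2\chi\delta$. Like the Picard iteration, the method can be slow when the nonlinearity makes $\chi$ large.
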